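# A Short Proof of Convergence Rates for Function Approximation Using Kernel Methods

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the fill distance error bound of Young and Leith for interpolation and regression with continuously differentiable kernels. One inequality in a single variable bounds each derivative of the error by the previous one, up to a remainder, and the mean value theorem bounds the error by its first derivative. The theorem follows by combining the two. The proof needs no norming sets, polynomial reproduction, multivariate polynomials or covering of the domain, and it does not invoke Markov's inequality. It covers every derivative order and smoothing parameter in the original theorem, under a weaker condition on the fill distance. The constant printed in that theorem omits a factor and is false as it stands. Ours is explicit and no larger than the corrected one.**

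## I. Introduction

A kernel method reconstructs a function from finitely many of its values, and its worst case error depends on how well the sample points fill the domain. Young and Leith [1, Theorem 5] quantify this for any kernel with $2k$ continuous derivatives on a domain with an interior cone condition. If $h$ is the fill distance and $\lambda\ge0$ the smoothing parameter, the derivative of order $\alpha$ of the error is uniformly $O(h^{k-|\alpha|}+\sqrt\lambda\,h^{-|\alpha|})$.

Their proof follows the established route. The domain is covered by small star shaped sets, and on each of these the error is replaced by a Taylor polynomial. Markov's inequality shows that the sample points form a norming set for such polynomials. A duality argument and a multivariate Markov inequality then express the derivatives of the polynomial through its sampled values.

We show that there is no need to recover a polynomial from the samples. Let $M_j$ be the largest size of a $j$-th derivative of the error $f$. At a scale $\delta$ proportional to $h$ we prove

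$$\delta^{j+1}M_{j+1}\le 8\,\delta^jM_j+O(\delta^kM_k),\qquad M_0\le \max_i|f(x_i)|+O(hM_1).$$

The first inequality does not involve the sample points. The second uses one sample point for each point of the domain. When $\delta/h$ is a large enough constant, substituting the first into the second bounds $M_0$, and the first then bounds all the other $M_j$.

## II. Related Work

The theorem we reprove is that of [1]. For interpolation, the same rate for $C^{2k}$ kernels appears in Wendland's book [2, Ch. 11]. There it is obtained from the power function and local polynomial reproduction, using the norming sets of [3]. Bounds on a function by its sampled values and a high derivative are known as sampling inequalities. They were developed in [4]–[7], with the application to regression given in [5], and our Theorem 1 is an inequality of this kind.

Other treatments also work through polynomials on the sample set. Local polynomial reproduction is generalised to manifolds in [8]. The kernel bounds of [9], [10] are stated in terms of a polynomial growth function, and the short argument of [11, Theorem 1.3] in terms of a Remez constant. These quantities must still be estimated to obtain a rate in the fill distance. Our proof removes that step.

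The ingredients we use have precedents. Lemma 4 is an inequality of Landau–Kolmogorov type, and deriving such inequalities along the rays of a cone is classical [12, Ch. 5]. The ball inscribed in the cone is that of [2, Lemma 3.7]. Absorbing a gradient term into the left hand side is what [3] does for polynomials, and similar absorption is used in the $L_2$ theory of smoothing splines [13]. We take the idea of interpolating at the perfect squares from Špalek [14], who credits ideas of Buhrman and Szegedy. Its connection with Markov-type inequalities is discussed in [15]. Lemmas 1 and 2 are standard [5], [16], [17, Sec. 4.3], and we include their proofs. Our contribution is to combine these ideas into a direct argument on the error function, one that keeps the full range of fill distances allowed in [1].

## III. Outline of Result

Let $\mathcal X\subset\mathbb R^n$ be bounded and satisfy an interior cone condition with radius $R_0$ and angle $\varphi$ (Definition 1 below). For sample points $X=\{x_1,\dots,x_N\}\subset\mathcal X$ we write

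$$h=h_{X,\mathcal X}:=\sup_{x\in\mathcal X}\min_i\|x-x_i\|_2,\qquad \kappa:=1+\frac1{\sin\varphi}.$$

Fix an integer $k\ge1$ and a constant $A>2$. The hypothesis of [1, Theorem 5] is $h\le QR_0$, where

$$Q=\frac{\sin\theta}{2Ak^2\kappa(1+\sin\theta)},\qquad \theta=2\sin^{-1}\frac1{4\kappa}.$$

Since $\sin\theta\le2\sin(\theta/2)=1/(2\kappa)$, we have $Q\le1/(4Ak^2\kappa^2)$. It is therefore enough to assume

$$h\le\frac{R_0}{4Ak^2\kappa^2}.\tag{1}$$

Under (1) we prove that, for a kernel $\mathcal K\in C^{2k}(\mathcal X\times\mathcal X)$, the approximation $\hat g_\lambda$ of any $g$ in its Hilbert space $\mathcal H_{\mathcal K}$ satisfies

$$\|D^\alpha(g-\hat g_\lambda)\|_{L_\infty(\mathcal X)}\le C\left(h^{k-|\alpha|}+\sqrt\lambda\,h^{-|\alpha|}\right)\|g\|_{\mathcal H_{\mathcal K}}\tag{2}$$

for all $|\alpha|\le k$ and $\lambda\ge0$. The constant depends only on $k,n,|\alpha|,\varphi,A$ and $\mathcal K$. The precise statement is Theorem 2 in Section VII.

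The value of $C$ printed in [1] omits a factor that arises in its derivation. In Section VIII we show that (2) fails with the printed value, and that our result implies (2) with the corrected one.

## IV. Reproducing Kernel Hilbert Spaces

We do not assume that $\mathcal X$ is open or closed, and we write $U$ for its interior. The kernel $\mathcal K$ is real, symmetric and positive semidefinite. We use only that it is continuous on $\mathcal X\times\mathcal X$ and has bounded continuous derivatives up to order $2k$ on $U\times U$. Boundedness is needed in [1] too, where the suprema of these derivatives enter the estimate. Norms in $L_\infty(\mathcal X)$ are taken as suprema over $U$. By (4) below $U$ is dense in $\mathcal X$, so the bounds also hold at boundary points to which the derivatives extend continuously.

Let $K_{XX}=(\mathcal K(x_i,x_j))_{i,j}$, and let $g|X$ be the vector of sampled values of $g\in\mathcal H_{\mathcal K}$. The kernel approximation is

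$$\hat g_\lambda=\sum_{i=1}^Nc_i\,\mathcal K(\cdot,x_i),\qquad (K_{XX}+\lambda I)\,c=g|X.\tag{3}$$

This is interpolation when $\lambda=0$ and regression when $\lambda>0$. We need two facts about the error $f_\lambda:=g-\hat g_\lambda$. The first bounds its norm and its sampled values.

**Lemma 1.** *For every $\lambda\ge0$ we have $\|f_\lambda\|_{\mathcal H_{\mathcal K}}\le\|g\|_{\mathcal H_{\mathcal K}}$ and $\|f_\lambda|X\|_\infty\le\sqrt\lambda\,\|g\|_{\mathcal H_{\mathcal K}}$.*

*Proof.* By (3), $f_\lambda|X=\lambda c$. The reproducing property gives $\langle f_\lambda,\hat g_\lambda\rangle=\sum_ic_if_\lambda(x_i)=\lambda\|c\|_2^2$. Both claims now follow from

$$\|g\|_{\mathcal H_{\mathcal K}}^2=\|f_\lambda\|_{\mathcal H_{\mathcal K}}^2+\|\hat g_\lambda\|_{\mathcal H_{\mathcal K}}^2+2\lambda\|c\|_2^2.\qquad\square$$

The second says that the norm controls derivatives.

**Lemma 2.** *Every $f\in\mathcal H_{\mathcal K}$ lies in $C(\mathcal X)\cap C^k(U)$, and for $x\in U$ and $|\beta|\le k$,*

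$$|D^\beta f(x)|\le\sqrt{(D_x^\beta D_y^\beta\mathcal K)(x,x)}\;\|f\|_{\mathcal H_{\mathcal K}}.$$

*Proof.* For a map $\Phi$ into $\mathcal H_{\mathcal K}$, call $G(x,y)=\langle\Phi(x),\Phi(y)\rangle$ its Gram function. Expanding $\|\Phi(x)-\Phi(y)\|^2$ shows that $\Phi$ is continuous if $G$ is. If $G$ is $C^2$ on $U\times U$, the difference quotients $\Delta_s(x)=(\Phi(x+se_i)-\Phi(x))/s$ satisfy

$$\langle\Delta_s(x),\Delta_t(y)\rangle\to\partial_{x_i}\partial_{y_i}G(x,y)\quad\text{as }s,t\to0,$$

because the left side is an average of $\partial_{x_i}\partial_{y_i}G$ over a shrinking rectangle. Taking $y=x$ gives $\|\Delta_s(x)-\Delta_t(x)\|^2\to0$. So $\partial_i\Phi$ exists and has Gram function $\partial_{x_i}\partial_{y_i}G$.

Apply this repeatedly, starting from $\Phi(x)=\mathcal K(\cdot,x)$. For $|\beta|\le k$ we obtain a continuous derivative $D^\beta\Phi$ with Gram function $D_x^\beta D_y^\beta\mathcal K$. Then $D^\beta f(x)=\langle f,D^\beta\Phi(x)\rangle$, and Cauchy–Schwarz finishes the proof. □

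## V. Bounds on Successive Derivatives

In this section we bound each derivative of a function by the previous one and a remainder of order $k$. Neither the kernel nor the sample points play any part. We begin in one variable.

**Lemma 3.** *If $m\ge1$ and $u\in C^m[0,m^2]$, then*

$$|u'(0)|\le8\|u\|_\infty+m!\,\|u^{(m)}\|_\infty.$$

*Proof.* The case $m=1$ is trivial, so let $d=m-1\ge1$. Let $p$ be the polynomial of degree at most $d$ that agrees with $u$ at $0,1,4,\dots,d^2$. The Lagrange remainder formula gives

$$|u(t)-p(t)|\le\frac{\|u^{(m)}\|_\infty}{m!}\;t\prod_{i=1}^d|t-i^2|,\qquad 0\le t\le m^2.$$

Divide by $t$ and let $t\to0$. As $(d!)^2/m!\le m!$, we get $|u'(0)-p'(0)|\le m!\,\|u^{(m)}\|_\infty$.

The polynomial $q(t)=(p(t^2)-p(0))/t^2$ has $q(0)=p'(0)$ and $|q(\pm i)|\le2\|u\|_\infty/i^2$ for $1\le i\le d$. Its degree is less than $2d$, so its $2d$-th finite difference vanishes:

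$$\sum_{i=-d}^d(-1)^i\binom{2d}{d+i}q(i)=0.$$

The middle binomial coefficient is the largest, and hence

$$|p'(0)|\le\sum_{0<|i|\le d}|q(i)|\le4\|u\|_\infty\sum_{i\ge1}\frac1{i^2}\le8\|u\|_\infty.\qquad\square$$

We will apply this along line segments in $\mathcal X$, which the cone condition supplies.

**Definition 1.** The set $\mathcal X$ satisfies an interior cone condition with radius $R_0>0$ and angle $\varphi\in(0,\pi/2)$ if each $x\in\mathcal X$ has a unit vector $\xi(x)$ such that $x+z\in\mathcal X$ whenever $\|z\|_2\le R_0$ and $z^T\xi(x)\ge\|z\|_2\cos\varphi$.

Let $V_x$ be the open unit ball centred at $a_x:=\xi(x)/\sin\varphi$. Every $v\in V_x$ has $\|v\|_2<\kappa$. It also has $v^T\xi(x)\ge\|v\|_2\cos\varphi$, since otherwise $\|v-a_x\|_2^2\ge(\|v\|_2-\cot\varphi)^2+1$. So for $0<t\le R_0/\kappa$ the ball $x+tV_x$ lies in $\mathcal X$. Being open, it lies in the interior:

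$$x+tV_x\subset U\qquad\text{for }x\in\mathcal X,\ 0<t\le R_0/\kappa.\tag{4}$$

**Definition 2.** For $f\in C^k(U)$ and $0\le j\le k$, let

$$M_j=M_j(f):=\sup\big\{|\partial_{w_1}\cdots\partial_{w_j}f(x)|:\ x\in U,\ \|w_1\|_2,\dots,\|w_j\|_2<1\big\},$$

where $\partial_w=w^T\nabla$. In particular $M_0=\sup_U|f|$.

Allowing unit vectors does not change this supremum. Expanding in coordinates and using $\|w\|_1\le\sqrt n\,\|w\|_2$ gives

$$\max_{|\beta|=j}\|D^\beta f\|_{L_\infty(\mathcal X)}\le M_j\le n^{j/2}\max_{|\beta|=j}\|D^\beta f\|_{L_\infty(\mathcal X)}.\tag{5}$$

**Lemma 4.** *Let $f\in C^k(U)$ and $0<\delta\le R_0/(k^2\kappa)$. Then for $0\le j<k$,*

$$\delta^{j+1}M_{j+1}\le8\,\delta^jM_j+k!\,(\kappa\delta)^kM_k.$$

*Proof.* Let $F=\partial_{w_1}\cdots\partial_{w_j}f$ with all $\|w_i\|_2<1$, and let $x\in U$ and $v\in V_x$. By (4), $u(t)=F(x+t\delta v)$ belongs to $C^{k-j}[0,k^2]$. It satisfies $|u|\le M_j$ and $|u^{(k-j)}|\le(\kappa\delta)^{k-j}M_k$. Lemma 3 with $m=k-j$ gives

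$$\delta\,|\partial_vF(x)|\le8M_j+k!\,(\kappa\delta)^{k-j}M_k.$$

Any $w$ with $\|w\|_2<1$ is half the difference of the two vectors $a_x\pm w\in V_x$, so $\delta\,|\partial_wF(x)|$ obeys the same bound. Take the supremum, multiply by $\delta^j$, and use $\kappa\ge1$. □

## VI. Bounds in Terms of Fill Distance

The sample points enter through a single use of the mean value theorem.

**Lemma 5.** *If $f\in C(\mathcal X)\cap C^1(U)$ and $h\le R_0/\kappa$, then $M_0\le\|f|X\|_\infty+\kappa hM_1$.*

*Proof.* Let $x\in U$. For $v\in V_x$ the segment from $x$ to $x+hv$ lies in $U$ by (4), so

$$|f(x)|\le|f(x+hv)|+\kappa hM_1.$$

The ball $x+hV_x$ has radius $h$ and its centre is in $\mathcal X$, so its closure contains a sample point $x_i$. Let $x+hv\to x_i$. □

Lemmas 4 and 5 bound $M_1$ and $M_0$ in terms of each other, and together they give the sampling inequality.

**Theorem 1.** *Let $f\in C(\mathcal X)\cap C^k(U)$ have $M_0$ and $M_k$ finite, and let (1) hold for some $A>2$. Then for $0\le j\le k$,*

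$$M_j\le\frac A{A-2}\left(\frac2{A\kappa h}\right)^j\Big(k!\,(4A\kappa^2h)^kM_k+\|f|X\|_\infty\Big).$$

*Proof.* Put

$$\delta=4A\kappa h,\qquad E=k!\,(\kappa\delta)^kM_k,\qquad b_j=\delta^jM_j+E.$$

By (1) both lemmas apply. Lemma 4 gives $b_{j+1}\le8\delta^jM_j+2E\le8b_j$ for $j<k$. Lemma 5 then gives

$$b_0\le E+\|f|X\|_\infty+\frac{b_1}{4A}\le E+\|f|X\|_\infty+\frac2A\,b_0.$$

Since $b_0$ is finite, $b_0\le\frac A{A-2}(E+\|f|X\|_\infty)$. Finally $M_j\le\delta^{-j}b_j\le(8/\delta)^jb_0$. □

## VII. Main Result

We now take $f=f_\lambda$, and set

$$L:=n^{k/2}\max_{|\beta|=k}\,\sup_{x\in U}\sqrt{(D_x^\beta D_y^\beta\mathcal K)(x,x)}.$$

By Lemmas 1 and 2 and (5), the function $f_\lambda$ is bounded, lies in $C(\mathcal X)\cap C^k(U)$, and satisfies

$$M_k(f_\lambda)\le L\,\|g\|_{\mathcal H_{\mathcal K}},\qquad\|f_\lambda|X\|_\infty\le\sqrt\lambda\,\|g\|_{\mathcal H_{\mathcal K}}.\tag{6}$$

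Inserting (6) into Theorem 1 with $j=|\alpha|$ proves the following theorem. Its last sentence is just the first inequality in (6).

**Theorem 2.** *Let $\mathcal X\subset\mathbb R^n$ be bounded and satisfy an interior cone condition with radius $R_0$ and angle $\varphi$, and let $\kappa=1+1/\sin\varphi$. Let $\mathcal K\in C^{2k}(\mathcal X\times\mathcal X)$ be as in Section IV, let $g\in\mathcal H_{\mathcal K}$, and define $\hat g_\lambda$ by (3) with $\lambda\ge0$. Suppose that $h=h_{X,\mathcal X}\le R_0/(4Ak^2\kappa^2)$ for some $A>2$, as is the case whenever $h\le QR_0$. Then for every $|\alpha|\le k$,*

$$\|D^\alpha(g-\hat g_\lambda)\|_{L_\infty(\mathcal X)}\le\left(C_1h^{k-|\alpha|}+C_2\sqrt\lambda\,h^{-|\alpha|}\right)\|g\|_{\mathcal H_{\mathcal K}},$$

*where*

$$C_2=\frac A{A-2}\left(\frac2{A\kappa}\right)^{|\alpha|},\qquad C_1=k!\,(4A\kappa^2)^kL\,C_2.$$

*When $|\alpha|=k$ we may instead take $C_1=L$ and $C_2=0$.*

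This gives (2) with $C=\max\{C_1,C_2\}$. The case $|\alpha|=k$ needs no condition on $h$, and the same reasoning covers $k=0$.

## VIII. Discussion

The proof is complete. It remains to compare the constant with that of [1], and the argument with earlier ones.

### A. Comparison of Constants

Write $m=|\alpha|$. We disregard a stray factor $|\alpha|$ on the left of the inequality in [1, Theorem 5], which does not occur in its derivation. The constant printed there is $\max\{D_{\mathcal K}S,B\}$, where

$$B=\frac A{A-2}\left(\frac{4(k-1)^2\kappa}{\sin\theta}\right)^m,\qquad S=\frac{n^{k-m}}{(k-m)!}+B\,\frac{n^k}{k!},$$

$$D_{\mathcal K}=2\Big(n^k\sum_{|\beta|\le2k}\|D^\beta\mathcal K\|_\infty\Big)^{1/2},$$

and $0^0=1$. We have written $|\beta|\le2k$, as in the estimate that [1] quotes from [16]. The final statement in [1] has $|\beta|\le k$, which gives a smaller value.

In the proof of [1, Theorem 4], the term $(2R)^{k-m}$ with $R=h/Q$ is replaced by $h^{k-m}$, and the factor $(2/Q)^{k-m}$ is lost. Restoring it gives

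$$C^*=\max\left\{(2/Q)^{k-m}D_{\mathcal K}S,\ B\right\}.$$

*A correction is necessary.* Take $n=1$, $k=7$, $m=0$, $A=4$, $\mathcal X=(0,N)$ and $x_i=i-\frac12$. Then $h=\frac12$. The cone condition holds with $R_0=N/3$ and any fixed angle, so $h\le QR_0$ for large $N$. Let $g(x)=\cos\pi x$ and $\mathcal K(x,y)=g(x)g(y)$, so that $\|g\|_{\mathcal H_{\mathcal K}}=1$. Since $g|X=0$, we have $\hat g_\lambda=0$ for every $\lambda>0$, and the error is $1$.

On the other hand $B=2$, $S=3/7!$ and $D_{\mathcal K}\le30\pi^7$. As $\lambda\to0$ the printed bound, with either range for $\beta$, tends to at most

$$\max\left\{\frac{90\,(\pi/2)^7}{7!},\ 2^{-6}\right\}<\frac12.$$

*Our constant is at most $C^*$.* If $m=k$, then $L\le D_{\mathcal K}\le D_{\mathcal K}S$. Suppose $m<k$. From $\sin\theta\le1/(2\kappa)$ we get

$$B\ge\frac A{A-2}\big(8\kappa^2(k-1)^2\big)^m\ge C_2.$$

Using also $k!\le(k-1)^mk^{k-m}$ and $4Ak^2\kappa^2\le1/Q$,

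$$\begin{aligned}C_1&=\frac A{A-2}(8\kappa)^m(4A\kappa^2)^{k-m}\,k!\,L\\&\le\frac A{A-2}\big(8\kappa(k-1)^2\big)^m(4Ak^2\kappa^2)^{k-m}\frac L{k!}\\&\le Q^{-(k-m)}\,\frac{BL}{k!}\le C^*.\end{aligned}$$

So Theorem 2 contains the corrected theorem of [1], including its explicit constant.

### B. Comparison of Proofs

Parts of the proof in [1] can already be avoided by known arguments. The pointwise estimates of [2, Ch. 11] need no covering, and the argument of [11] needs no duality. Even with both savings, the polynomial route requires four things:

1) a multivariate Taylor estimate for the function and its derivatives;
2) a bound for a polynomial on a cone by its values at the sample points;
3) a bound for the derivatives of a polynomial on a cone;
4) Markov's inequality, which is quoted to prove 2) and 3) and is the source of the factor $k^2$ in the hypothesis.

Lemmas 3–5 replace all four, and they quote nothing beyond the mean value theorem and the Lagrange remainder in one variable. Lemma 4 is used both to bound the function and to bound its derivatives, so these do not need separate arguments. The only interpolation nodes are $0,1,4,\dots,(k-1)^2$, whatever the sample set and the dimension, and they account for the factor $k^2$ in (1).

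## IX. Conclusions and Further Work

The convergence bound of [1] follows from one inequality between successive derivatives together with the mean value theorem. The proof holds for the same kernels, domains, derivative orders and smoothing parameters, allows a larger fill distance, and supplies a valid explicit constant. The rates deduced in [1] for smoothing parameter selection and kernel quadrature are therefore unaffected by the correction.

We have not optimised the growth of $C_1$ in $k$. It would also be useful to know whether an equally short argument gives the $L_p$ sampling inequalities of [4]–[6] under only a cone condition.
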